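\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Shat}{\hat{\mathbf{S}}}
\newcommand{\SPH}{\mathcal{S}^{\mathrm{PH}}_{k,m}}
\newcommand{\SQT}{\mathcal{S}^{\mathrm{QT}}_{k,m}}
\newcommand{\DPH}{D^{\mathrm{PH}}_{k,m}}
\newcommand{\DQT}{D^{\mathrm{2D}}_{k,m}}
\newcommand{\Luniv}{L_{\mathrm{univ}}}
\newcommand{\Lmax}{L_{\max}}

\title{A second-moment proof of universality\\ for the two-dimensional S-DUDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Moon, Weissman and Kim that the
two-dimensional Shifting Discrete Universal DEnoiser (S-DUDE) is asymptotically
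as good, on every clean image, as the best assignment of $k$-th order sliding
window denoisers to the $m$ leaves of a quadtree. The existing proof combines an
exponential concentration inequality with a count of the competing denoisers.
Ours uses neither. We cut the occurrences of each context into blocks of a fixed
length, observe that every competitor is constant on nearly all blocks, and
compute a variance. The argument needs only $(k+1)(m+1)|\mcZ|^{2k}=o(n)$, where
$n$ is the number of pixels and $\mcZ$ is the noisy alphabet, and this is strictly
weaker than the original hypothesis. We also show by examples that the printed
statement needs two corrections: its limit must be an upper limit, and its sample
growth rates for $k$ and $m$ must be restricted jointly.
\end{abstract}

\section{Introduction}

In discrete denoising, finite-alphabet data are observed through a known Discrete
Memoryless Channel (DMC) and have to be reconstructed with small average loss. The
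Discrete Universal DEnoiser (DUDE) of \cite{Dude} does this asymptotically as well
as the best sliding window denoiser, whatever the clean data are. The Shifting DUDE
(S-DUDE) of \cite{sdude} does as well as the best sequence of such denoisers with a
limited number of shifts. Moon, Weissman and Kim \cite{MWK} carried the S-DUDE over
to two-dimensional (2-D) data by running it along a Peano--Hilbert scan. Their main
result \cite[Theorem 4]{MWK} is that this scheme competes, almost surely, with a
genie who sees the clean image, splits it by a quadtree with $m$ leaves, and picks
the best sliding window denoiser for each leaf.

All of these schemes minimize an unbiased estimate of the loss, so the difficulty
is to show that the estimate is accurate for all competitors at once. For this step
\cite{MWK} refers to the one-dimensional analysis in \cite{sdude}. That analysis
proves an exponential inequality for a fixed sequence of single-symbol denoisers
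and extends it to sliding windows by de-interleaving the data. It then balances the
exponent against an entropy estimate for the number of competitors. Later,
Ordentlich \cite{Ord} controlled the estimation error of a denoiser fixed in
advance, both by McDiarmid's inequality and by its second moment, and Moon
\cite{Moon} obtained uniform bounds for neural network denoisers from McDiarmid's
inequality and Rademacher complexity. The second moment is the most elementary of
these tools, but it is far too weak for a union bound over shifting denoisers.

The observation of this paper is that no such union bound is needed. A denoiser
that shifts rarely is constant on most short blocks. Consequently, the estimation
errors of all competitors are dominated by one and the same sum of block errors,
and it suffices to bound the mean and the fluctuation of that sum. The proof
consists of Lemmas \ref{lem:block} and \ref{lem:var} and the few lines following
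Theorem \ref{thm:main}. It uses no exponential inequality, martingale, enumeration
of denoisers or entropy estimate, and it quotes no lemma from \cite{MWK} or
\cite{sdude}.

We keep the estimated loss of \cite{UFP}, the de-interleaving idea of \cite{Dude},
and the observation of \cite{MWK} that the leaves of a quadtree are intervals of
the scan. Comparing a slowly changing competitor with one that is constant on
batches is a familiar device in non-stationary online optimization; see, e.g.,
\cite{BGZ}. To our knowledge it has not been used to analyze the S-DUDE. Here the
blocks appear only in the proof, and the algorithm is unchanged.

Section \ref{sec:notation} describes the scheme and the statement to be proved.
Section \ref{sec:main} gives the proof, followed by a separate short derivation of
the finite-sample bound of \cite{MWK}, on which the proof does not depend. Section
\ref{sec:examples} justifies our two corrections to the printed statement, and
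Section \ref{sec:conclusion} concludes.

\section{Notation, Preliminaries, and Motivation}\label{sec:notation}

\subsection{Notation}

The clean, noisy and reconstruction alphabets $\mcX,\mcZ,\hat{\mcX}$ are finite.
The channel matrix $\Pi$ has full row rank, and
$\Lambda:\mcX\times\hat{\mcX}\to[0,\infty)$ is the loss function. To exclude trivial
cases, assume that $|\mcZ|,|\hat{\mcX}|\ge2$ and that $\Lambda$ is not constant.
The clean array $\mathbf{x}=(x_t)\in\mcX^{\infty\times\infty}$ is deterministic, and
the noisy symbols $Z_t\sim\Pi(x_t,\cdot)$ are independent.

Let $\mcS$ be the set of \emph{single-symbol denoisers} $s:\mcZ\to\hat{\mcX}$. By
the rank assumption we may fix an \emph{estimated loss}
$\ell:\mcZ\times\mcS\to\mathbb{R}$ such that
\begin{equation}\label{eq:unbiased}
\sum_z\Pi(x,z)\,\ell(z,s)=\sum_z\Pi(x,z)\,\Lambda(x,s(z))
\qquad\text{for all }x\in\mcX,\ s\in\mcS .
\end{equation}
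Define
\[
\Delta_t(s)\triangleq\ell(Z_t,s)-\Lambda(x_t,s(Z_t)),\qquad
\Lmax\triangleq(\max\Lambda-\min\Lambda)+(\max\ell-\min\ell).
\]
The variable $\Delta_t(s)$ is a function of $Z_t$ alone. It has mean zero and lies
in an interval of length $\Lmax$, so $|\Delta_t(s)|\le\Lmax$.

\subsection{S-DUDE for 2-D data}\label{subsec:prelim}

The image occupies $\mcT_N=\{1,\dots,N\}^2$, where $N=2^r$, and $n=N^2$. The
integers $k\ge0$ and $m\ge1$ may depend on $n$. Let $i_1,\dots,i_{2k}$ be the $2k$
nonzero lattice points nearest the origin, with ties broken in a fixed way. Their
coordinates are at most $\tilde k=\lceil k/4\rceil$ in absolute value. Hence each
site $t$ of the interior $\mcT=\{\tilde k+1,\dots,N-\tilde k\}^2$ has a
\emph{context}
\[
\mathbf{c}_t=(Z_{t+i_1},\dots,Z_{t+i_{2k}})\in\mcZ^{2k}.
\]
We write $n_k=|\mcT|$. A \emph{combination} $\Sb=(s_t)_{t\in\mcT}\in\mcS^{\mcT}$
reconstructs $x_t$ as $s_t(Z_t)$. Its true and estimated losses are
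\[
L(\Sb)=\frac1{n_k}\sum_{t\in\mcT}\Lambda(x_t,s_t(Z_t)),\qquad
\tilde L(\Sb)=\frac1{n_k}\sum_{t\in\mcT}\ell(Z_t,s_t).
\]

A quadtree partitions $\mcT_N$ into squares, called its leaves, by repeated
splitting into quadrants. The Peano--Hilbert scan \cite{LZ86} is an ordering of
$\mcT_N$ in which each such square is an interval. Two classes of combinations,
both depending on the noisy data, appear in \cite{MWK}.
\begin{itemize}
\item $\Sb\in\SQT$ if there is a quadtree with at most $m$ leaves such that
$s_t=s_u$ whenever $t$ and $u$ lie in the same leaf and have the same context. In
words, $\Sb$ uses one $k$-th order sliding window denoiser on each leaf. (Leaves
can be split, so asking for exactly $m$ leaves gives the same class whenever such
a tree exists.)
\item $\Sb\in\SPH$ if, for every $\mathbf{c}\in\mcZ^{2k}$, the denoiser $s_t$
changes at most $m$ times as $t$ runs through
$\{t\in\mcT:\mathbf{c}_t=\mathbf{c}\}$ in scan order.
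\end{itemize}
Since leaves are intervals of the scan, $\SQT\subseteq\SPH$, and therefore
\begin{equation}\label{eq:targets}
\DPH\triangleq\min_{\Sb\in\SPH}L(\Sb)\ \le\ \DQT\triangleq\min_{\Sb\in\SQT}L(\Sb).
\end{equation}
The 2-D $(k,m)$-S-DUDE applies a minimizer $\Shat$ of $\tilde L$ over $\SPH$. We let
it reconstruct the border $\mcT_N\setminus\mcT$ arbitrarily, and write $\Luniv$ for
its average loss over all $n$ sites.

With $h(p)=-p\ln p-(1-p)\ln(1-p)$, the probability that the scheme loses more than
$\epsilon$ to the quadtree genie is bounded in \cite[Theorem 3]{MWK}
by\footnote{We read this bound as in \cite[Theorem 3]{sdude}, from which it is
derived: losses are averaged over the interior, $n_k$ is the size of the interior,
and $\Lmax$ is a sum of ranges. The text of \cite{MWK} prints $(N-\tilde k)^2$ for
$|\mcT|$ and a sum of maxima for $\Lmax$. Theorem \ref{thm:main} and Corollary
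\ref{cor:original} hold under either reading.}
\begin{equation}\label{eq:old}
2(\tilde k+1)^2\exp\Big(-n_k\Big[\frac{(\epsilon/\Lmax)^2}{2(\tilde k+1)^2}
-2|\mcZ|^{2k}\Big\{h\Big(\frac m{n_k}\Big)+\frac{(m+1)\ln|\mcS|}{n_k}\Big\}\Big]\Big).
\end{equation}
The main theorem \cite[Theorem 4]{MWK} assumes that (\ref{eq:old}) is summable in
$n$ (for each $\epsilon>0$), and its conclusion is printed as
$\lim\,[\Luniv-\DQT]=0$ a.s. Taken literally this is false, because the scheme
searches a larger class than the genie and can beat it by a constant (Section
\ref{subsec:ex1}). The statement that (\ref{eq:old}) yields, and that expresses
universality, is
\begin{equation}\label{eq:goal}
\limsup_{N\to\infty}\,\big[\Luniv-\DQT\big]\le0\quad\text{a.s.}
\end{equation}
We prove (\ref{eq:goal}), together with two versions in which the two-sided limit
does hold.

\subsection{Motivation}

Consider first $k=0$, and cut the scan into blocks of $b$ sites. A combination with
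$m$ shifts is constant on all but $m$ blocks. For fixed $b$ and $m=o(n)$, the
exceptional blocks are negligible. On every other block the combination uses one of
only $|\mcS|$ denoisers, and the largest of their $|\mcS|$ estimation errors on that
block is typically of order $\sqrt b$. The error per site is thus of order
$1/\sqrt b$, wherever the shifts occur. For $k>0$ we do the same within each
context, after de-interleaving the sites so that the blocks are independent of the
symbols inside them.

\section{Universality of the 2-D S-DUDE}\label{sec:main}

Section \ref{subsec:blocks} defines the blocks, and Section \ref{subsec:proof}
contains the whole proof.

\subsection{Lists and blocks}\label{subsec:blocks}

Color $\mcT_N$ so that two sites of the form $t$ and $t+i_j$ never have the same
color. A site conflicts with at most $4k$ others, so greedy coloring needs at most
$4k+1$ colors. Reducing both coordinates modulo $\tilde k+1$ also gives such a
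coloring. Fix a coloring with
\[
q\triangleq\min\{4k+1,(\tilde k+1)^2\}
\]
colors, and let $\nu_a$ be the number of sites of $\mcT$ with color $a$.

A \emph{list} consists of all sites of $\mcT$ with a given color and a given
context, taken in scan order. There are at most $q|\mcZ|^{2k}$ lists. Passing to a
subsequence creates no new changes, so every $\Sb\in\SPH$ changes at most $m$ times
along each list.

Fix an integer $b\ge1$. Cut each list, from its beginning, into \emph{blocks} of $b$
consecutive entries and a remainder of fewer than $b$ entries. For a block $B$, put
\[
W_B\triangleq\max_{s\in\mcS}\Big|\sum_{t\in B}\Delta_t(s)\Big| .
\]

\subsection{Performance guarantees}\label{subsec:proof}

The quantity to be controlled is the largest estimation error,
\[
U\triangleq\max_{\Sb\in\SPH}\big|\tilde L(\Sb)-L(\Sb)\big|
=\max_{\Sb\in\SPH}\frac1{n_k}\Big|\sum_{t\in\mcT}\Delta_t(s_t)\Big| .
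\]
The first lemma is deterministic, and it removes the maximum over combinations.

\begin{lem}\label{lem:block}
For every realization of the noisy data,
\[
n_kU\le\sum_BW_B+q|\mcZ|^{2k}(m+1)\,b\,\Lmax .
\]
\end{lem}
\emph{Proof:} Fix $\Sb\in\SPH$. In each list, $\Sb$ is constant on all but at most
$m$ blocks. These blocks and the remainder contain at most $(m+1)b$ sites, each of
which contributes at most $\Lmax$ to $|\sum_t\Delta_t(s_t)|$. Every other block $B$
contributes at most $W_B$. $\quad\blacksquare$

\medskip
The second lemma bounds the sum that is left. Let $\sigma\triangleq\Lmax\sqrt{|\mcS|}$.

\begin{lem}\label{lem:var}
There is a random variable $V$ with $EV=0$ and $EV^2\le\sigma^2qn_k$ such that
\[
\sum_BW_B\le\frac{\sigma n_k}{\sqrt b}+V .
\]
\end{lem}
\emph{Proof:} Fix a color $a$, and let $E_a$ denote expectation given the noisy
symbols of all other colors. These symbols determine the contexts of the sites of
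color $a$, and hence the blocks of color $a$. The $Z_t$ of color $a$ remain
independent, with their original distributions. Since blocks are disjoint, the
$W_B$ of color $a$ are conditionally independent. Since the $\Delta_t(s)$ have mean
zero,
\[
E_aW_B^2\le\sum_{s\in\mcS}E_a\Big(\sum_{t\in B}\Delta_t(s)\Big)^2
=\sum_{s\in\mcS}\sum_{t\in B}E_a\Delta_t(s)^2\le\sigma^2b .
\]
Let $Y_a$ be the sum of $W_B$ over the blocks of color $a$, of which there are at
most $\nu_a/b$. Adding conditional means and conditional variances gives
\[
E_aY_a\le\frac{\nu_a}{b}\,\sigma\sqrt b,\qquad
E_a(Y_a-E_aY_a)^2\le\frac{\nu_a}{b}\,\sigma^2b .
\]
Take $V=\sum_a(Y_a-E_aY_a)$. Then $\sum_BW_B=\sum_aE_aY_a+V\le\sigma n_k/\sqrt b+V$,
and the Cauchy--Schwarz inequality gives $EV^2\le q\sum_a\sigma^2\nu_a=\sigma^2qn_k$.
$\quad\blacksquare$

\begin{theorem}\label{thm:main}
Suppose that $k=k_n$ and $m=m_n$ satisfy
\begin{equation}\label{eq:growth}
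(k+1)(m+1)|\mcZ|^{2k}=o(n).
\end{equation}
Then, for every $\mathbf{x}\in\mcX^{\infty\times\infty}$, the following hold almost
surely as $N\to\infty$:
\begin{enumerate}
\item[a)] $\lim\,[\Luniv-\DPH]=0$;
\item[b)] $\limsup\,[\Luniv-\DQT]\le0$;
\item[c)] $\lim\,[L(\Sb')-\DQT]=0$, where $\Sb'$ is any minimizer of $\tilde L$ over $\SQT$.
\end{enumerate}
\end{theorem}
\emph{Proof:} By Lemmas \ref{lem:block} and \ref{lem:var},
\begin{equation}\label{eq:three}
U\le\frac{\sigma}{\sqrt b}+\frac V{n_k}+b\,\Lmax\,\frac{q(m+1)|\mcZ|^{2k}}{n_k}.
\end{equation}
Keep $b$ fixed. Condition (\ref{eq:growth}) forces $k=O(\log N)$, so $n_k/n\to1$.
As $q\le4k+1$, the last term of (\ref{eq:three}) tends to zero. Moreover,
$E(V/n_k)^2\le\sigma^2q/n_k=O(N^{-2}\log N)$ is summable in $N$. Thus
$\sum_N(V/n_k)^2$ is almost surely finite, and $V/n_k\to0$ a.s. It follows that
$\limsup U\le\sigma/\sqrt b$ a.s. This holds for every integer $b$, so $U\to0$ a.s.

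If $\Sb^*$ attains $\DPH$, then
\begin{equation}\label{eq:sandwich}
\DPH\le L(\Shat)\le\tilde L(\Shat)+U\le\tilde L(\Sb^*)+U\le\DPH+2U .
\end{equation}
Since $|\Luniv-L(\Shat)|\le(1-n_k/n)\max\Lambda\to0$, this proves a). Part b)
follows from a) and (\ref{eq:targets}). The chain (\ref{eq:sandwich}), written for
the subclass $\SQT$, proves c). $\quad\blacksquare$

\medskip
It remains to check that the theorem covers every case allowed in \cite{MWK}.

\begin{cor}[{\cite[Theorem 4]{MWK}, in the form (\ref{eq:goal})}]\label{cor:original}
If (\ref{eq:old}) is summable in $n$ for each $\epsilon>0$, then all conclusions of
Theorem \ref{thm:main} hold.
\end{cor}
\emph{Proof:} For each $\epsilon>0$, the expression (\ref{eq:old}) tends to zero, so
its square bracket is eventually positive. Since $h\ge0$ and $n_k\le n$, we
eventually have
\[
(\tilde k+1)^2(m+1)|\mcZ|^{2k}\le\frac{\epsilon^2n}{4\Lmax^2\ln|\mcS|}.
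\]
As $\epsilon$ is arbitrary and $k+1\le4(\tilde k+1)^2$, condition (\ref{eq:growth})
holds. $\quad\blacksquare$

\subsection{The finite-sample bound}

The proof of the main theorem is now complete. Although it bypasses the bound
(\ref{eq:old}), that bound is of independent interest, and the lists give a quick
derivation of it with better constants. This derivation follows the counting route
of \cite{sdude}, with the colors combined by H\"older's inequality as in
\cite{Janson}. It uses Hoeffding's lemma \cite{Hoeffding}: if $EY=0$ and $Y$ lies in
an interval of length $R$, then $Ee^{\lambda Y}\le e^{\lambda^2R^2/8}$ for all real
$\lambda$.

\begin{theorem}\label{thm:tail}
Let $m\le n_k$ and $H\triangleq|\mcZ|^{2k}\{n_kh(m/n_k)+(m+1)\ln|\mcS|\}$. For every
$\mathbf{x}$ and every $\epsilon>0$,
\[
\Pr\big(L(\Shat)-\DQT>\epsilon\big)\le2\exp\Big(H-\frac{n_k\epsilon^2}{2q\Lmax^2}\Big).
\]
Since $q\le(\tilde k+1)^2$, the right-hand side is at most (\ref{eq:old}).
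\end{theorem}
\emph{Proof:} Consider the assignments of denoisers $s_t$ to the sites of $\mcT$ of
color $a$ that change at most $m$ times along each list. Let $G_a$ be the maximum,
over these assignments, of the sum of $\Delta_t(s_t)$ over those sites. Given the
symbols of the other colors, the set of assignments is fixed. Its size is at most
$\big[\binom{n_k}{m}|\mcS|^{m+1}\big]^{|\mcZ|^{2k}}\le e^H$, because on each list it
suffices to name $m$ positions where a change is permitted and $m+1$ denoisers.
Bounding the maximum by the sum and applying Hoeffding's lemma, we get
$E_ae^{\lambda G_a}\le\exp(H+\lambda^2\nu_a\Lmax^2/8)$ for all $\lambda>0$. Hence
\[
Ee^{\lambda\sum_aG_a}\le\prod_a\big(Ee^{q\lambda G_a}\big)^{1/q}
\le\exp\big(H+q\lambda^2n_k\Lmax^2/8\big).
\]
Every $\Sb\in\SPH$ satisfies $\sum_t\Delta_t(s_t)\le\sum_aG_a$. By Markov's
inequality with $\lambda=2\epsilon/(q\Lmax^2)$, the latter sum exceeds
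$n_k\epsilon/2$ with probability at most $\exp(H-n_k\epsilon^2/(2q\Lmax^2))$. The
same argument applies to $-\Delta_t$, so $\Pr(U>\epsilon/2)$ is at most twice this
number. Finally, $L(\Shat)-\DQT\le2U$ by (\ref{eq:targets}) and (\ref{eq:sandwich}).
$\quad\blacksquare$

\subsection{Remarks}

\begin{enumerate}
\item Condition (\ref{eq:growth}) is strictly weaker than summability of
(\ref{eq:old}). For example, let $|\mcZ|=2$, $k=\lfloor r/2\rfloor$ and
$m=\lceil n/(4^kr^2)\rceil$. Then $(k+1)(m+1)4^k/n=O(1/r)$. On the other hand,
$(\tilde k+1)^2(m+1)4^k/n$ stays bounded away from zero, which rules out
summability by the proof of Corollary \ref{cor:original}.

\item The class $\SPH$ depends on the noisy data, so a union bound over it requires
some care. This issue does not arise in the proof of Theorem \ref{thm:main},
because Lemma \ref{lem:block} holds for each realization.

\item The proof of Theorem \ref{thm:main} applies equally to cubes of side $N$ in
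any dimension $d\ge2$, with the greedy coloring. In one dimension, with $n$ ranging
over all integers, the series $\sum q/n_k$ diverges. There the same computation
gives $EU\to0$, but does not by itself give almost sure convergence.
\end{enumerate}

\section{Examples}\label{sec:examples}

We now show that our two departures from the printed statement of
\cite[Theorem 4]{MWK} cannot be avoided. Both examples use binary alphabets, the
Hamming loss, and the channel that transmits $1$ without error and turns $0$ into a
fair bit. The unique solution of (\ref{eq:unbiased}) is then
\begin{equation}\label{eq:zloss}
\ell(0,s)=s(0)+2s(1)-1,\qquad\ell(1,s)=1-s(1).
\end{equation}

\subsection{Nested squares}\label{subsec:ex1}

This example shows that (\ref{eq:goal}) cannot be replaced by a limit equal to zero.
Take $k=0$ and $m=4$, for which (\ref{eq:old}) is summable. Let
$x_t=\lceil\log_2\max(t_1,t_2)\rceil\bmod2$, and for $r\ge3$ and $0\le j\le3$ let
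$K_j=\{1,\dots,N/2^j\}^2$. The image is constant on each of the shells
$K_0\setminus K_1$, $K_1\setminus K_2$ and $K_2\setminus K_3$, with alternating
values.

Use the correct constant denoiser on $K_1\setminus K_2$ and the other constant
denoiser elsewhere. Since $K_1$ and $K_2$ are intervals of the scan, this
combination changes at most four times. It errs only inside $K_3$, so
$\DPH\le1/64$.

A quadtree with at most four leaves must use a single denoiser $s$ on all of $K_1$,
where each clean symbol occurs at least $|K_2\setminus K_3|=3n/64$ times. If
$s(1)=0$, it errs at every site of $K_1$ with $x_t=1$. If $s(1)=1$, it errs at every
site of $K_1$ with $x_t=0$ and $Z_t=1$. By the strong law of large numbers,
$\liminf\DQT\ge3/128$ a.s. Theorem \ref{thm:main}a) now gives
\[
\limsup_{N\to\infty}\,[\Luniv-\DQT]\le-\frac1{128}\quad\text{a.s.}
\]

\subsection{Blank image}

As an instance of the summability hypothesis, \cite[Theorem 4]{MWK} offers
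$k=c_1\log n$ and $m=n^\alpha$, with $2c_1\log|\mcZ|<1$ and $\alpha<1$. Such rates
satisfy (\ref{eq:growth}) when $\alpha+2c_1\log|\mcZ|<1$. We show that for the
present channel (\ref{eq:goal}) fails when $\alpha+2c_1\log|\mcZ|>1$, for instance
when $k=\lfloor r/2\rfloor$ and $m=\lceil n^{3/4}\rceil$. More generally, it fails
whenever $k=O(\log n)$ and
\begin{equation}\label{eq:converse}
(m+1)4^k\ge4n\quad\text{for infinitely many }N .
\end{equation}

Let $\mathbf{x}\equiv0$, so that $\DQT=0$ and the $Z_t$ are independent fair bits.
For distinct $t,u\in\mcT$, the $2k$ pairs $\{t+i_j,u+i_j\}$ are the edges of a
disjoint union of paths in the direction $u-t$. Hence
$\Pr(\mathbf{c}_u=\mathbf{c}_t)=4^{-k}$. For $N$ as in (\ref{eq:converse}), Markov's
inequality shows that, with probability at least $3/4$, a given site $t$ shares its
context with at most $m$ other sites.

On that event the limit of $m$ changes imposes no constraint in the context
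$\mathbf{c}_t$, so the denoiser that $\Shat$ uses at $t$ minimizes
$\ell(Z_t,\cdot)$. By (\ref{eq:zloss}), every such minimizer outputs $Z_t$. The
error probability at $t$ is therefore at least $1/2-1/4$, and $EL(\Shat)\ge1/4$.
Since $n_k/n\to1$, it follows that $E\Luniv\not\to0$. By bounded convergence,
(\ref{eq:goal}) fails.

\section{Concluding Remarks}\label{sec:conclusion}

The universality of the 2-D S-DUDE follows from two facts: a denoiser with few
shifts is constant on most blocks, and the variances of independent random
variables add. The resulting growth condition (\ref{eq:growth}) has no entropy
term. By (\ref{eq:converse}), universality can fail as soon as $(m+1)|\mcZ|^{2k}$
reaches a constant multiple of $n$, so the condition is tight in general up to the
factor $k+1$. That factor comes from the coloring, and we have not determined
whether it can be removed.

\begin{thebibliography}{10}

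\bibitem{Dude}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger,
``Universal discrete denoising: Known channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~51, no.~1, pp.~5--28, 2005.

\bibitem{sdude}
T.~Moon and T.~Weissman, ``Discrete denoising with shifts,''
\emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, pp.~5284--5301, 2009;
arXiv:0708.2566.

\bibitem{MWK}
T.~Moon, T.~Weissman, and J.-Y. Kim,
``Discrete denoising of heterogenous two-dimensional data,'' arXiv:1007.1799, 2010.

\bibitem{Ord}
E.~Ordentlich, ``Denoising as well as the best of any two denoisers,''
in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013; full version arXiv:2007.05905.

\bibitem{Moon}
T.~Moon, ``A denoising loss bound for neural network based universal discrete
denoisers,'' arXiv:1709.03657, 2017.

\bibitem{UFP}
T.~Weissman, E.~Ordentlich, M.~J. Weinberger, A.~Somekh-Baruch, and N.~Merhav,
``Universal filtering via prediction,''
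\emph{IEEE Trans. Inf. Theory}, vol.~53, no.~4, pp.~1253--1264, 2007.

\bibitem{BGZ}
O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary stochastic optimization,''
\emph{Oper. Res.}, vol.~63, no.~5, pp.~1227--1244, 2015; arXiv:1307.5449.

\bibitem{LZ86}
A.~Lempel and J.~Ziv, ``Compression of two-dimensional data,''
\emph{IEEE Trans. Inf. Theory}, vol.~32, no.~1, pp.~2--8, 1986.

\bibitem{Janson}
S.~Janson, ``Large deviations for sums of partly dependent random variables,''
\emph{Random Structures Algorithms}, vol.~24, no.~3, pp.~234--248, 2004.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,''
\emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
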